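# A Short Proof of Jackknife Consistency for Hájek-Dominated Generalized U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juergens (2025) showed that the delete-$d$ jackknife is ratio-consistent for complete and Bernoulli-sampled generalized U-statistics whose variance is dominated by the Hájek projection. We give a short, self-contained proof of both results that uses no projection beyond the first. In the complete case, Jensen's inequality and a telescoping sum control the whole nonlinear remainder. The incomplete case reduces to the complete one through an exact identity obtained by clearing the random denominators. The hypotheses are slightly weaker than the original ones. In particular, for complete statistics of order $s=o(n)$, the restriction $sd=o(n)$ becomes $\limsup d/n<1$.

**MSC2020:** Primary 62E20, 62F40; secondary 62G08.

**Keywords:** Jackknife, generalized U-statistics, variance estimation, Hájek projection.

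## 1. Introduction

Subsampled ensembles average a possibly randomized kernel over subsets of the data, and the size of the subsets usually grows with the sample. Their jackknife standard errors require no new kernel evaluations, but the classical theory for fixed kernels does not justify them. Juergens [10, Theorems 3.3 and 3.4] supplied a justification, both when all subsets are used and when subsets are selected at random.

The proof in [10] expands each jackknife difference into Hoeffding components of every order. It computes their second moments by counting overlaps with the deleted set, and then bounds the resulting series. For incomplete statistics the expansion is repeated for an auxiliary Horvitz–Thompson statistic. Returning to the actual statistic takes moment bounds for reciprocal binomial counts, derivative estimates on a good-count event, and a separate argument for non-centered kernels.

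We replace these steps by two observations.

1. Conditionally on one observation, the rescaled effect of adding it to the Hájek remainder is itself a centered U-statistic. Block averaging therefore compares the decrements of the remainder's variance at different sample sizes. These decrements telescope, which bounds both the variance and the jackknife of the remainder (Lemma A.2).
2. After multiplication by its random denominator, an incomplete jackknife difference equals a fixed multiple of the complete one, plus an error built from two sums of orthogonal variables. This identity also holds for zero counts and non-centered kernels (Lemma A.3).

Apart from elementary moment inequalities, the only result used without proof is Chernoff's bound for a binomial variable. As an application, we also give a short proof of the nearest-neighbor variance theorem of [10].

### Related Literature

U-statistics and their linear approximation go back to Hoeffding [6]. Arvesen [1] and Efron and Stein [5] are classical references for the jackknife variance estimator. Analyzing its delete-$d$ version through a linear term and a remainder is the approach of Shao and Wu [16], and it is also the outline of [10].

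The tools behind our first observation are classical. Averages over the subsets containing a given observation are the structural components of Sen [14]. Identity (A.2) below is the second-moment form of the reverse martingale property of U-statistics [2], which Sen [15] applied to the jackknife. Block averaging is due to Hoeffding [7, Section 5]. For the second observation, the comparison of an incomplete statistic with its complete version follows Blom [3] and Janson [8].

Peng, Coleman and Mentch [12] introduced generalized U-statistics. Using the Hoeffding decomposition, they obtained the variance bound in Lemma A.2 with constant $1$ in place of $8$. Nikoo, Zhang and Leung [11] give the sharp bound for non-randomized kernels. Peng, Mentch and Stefanski [13] proved consistency of a pseudo-infinitesimal jackknife, and the sampling condition of [10] comes from their work.

The consistency theorems are due to Juergens, and we know of no proof of them other than that in [10]. Our contribution is the shorter argument, together with the weaker hypotheses it permits.

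### Notation

Write $[n]=\{1,\dots,n\}$, and let $\binom Aj$ be the family of $j$-element subsets of $A$. The symbol $\operatorname{Av}$ denotes an arithmetic mean over the indicated finite set. Unless stated otherwise, $I$ ranges over $\binom{[n]}s$ and $\ell$ over $\binom{[n]}d$. The kernel and the parameters $s,d,N$ may depend on $n$. We always assume $s\ge2$, $d\ge1$ and $s+d\le n$.

### Paper Organization

Section 2 defines the statistics, and Section 3 states the two consistency theorems. Section 4 gives the application and Section 5 concludes. Appendix A proves the consistency theorems, and Appendix B proves the application.

## 2. Generalized U-Statistics

We work in the setting of [10, 12].

**Definition 2.1 (Generalized U-Statistic).** Let $Z_1,\dots,Z_n$ be i.i.d. observations and let $(\omega_I)$ be i.i.d. auxiliary variables. For $0<N\le\binom ns$, let $(\rho_I)$ be i.i.d. Bernoulli variables with mean $p=N/\binom ns$. The three families are independent. Given a real kernel $h$ that is symmetric in its $s$ data arguments, put
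$$h_I=h\big((Z_i)_{i\in I};\omega_I\big),$$
and assume $\mathbb Eh_I^2<\infty$. The *complete* and *incomplete* generalized U-statistics are
$$U=\operatorname{Av}_I h_I,\qquad \widetilde U=\frac1K\sum_I\rho_Ih_I,\qquad\text{where } K=\sum_I\rho_I .$$
We set $\widetilde U=0$ if $K=0$.

Define
$$\theta=\mathbb Eh_I,\qquad g_i=\mathbb E[h_I\mid Z_i]-\theta\quad(i\in I),\qquad \zeta_1=\mathbb Eg_1^2,\qquad \zeta_s=\operatorname{Var}h_I .$$
The last two quantities are written $\zeta^1_{s,\omega}$ and $\zeta^s_s$ in [10]. We assume $\zeta_1>0$ for large $n$.

The remainder kernel $\psi_I=h_I-\theta-\sum_{i\in I}g_i$ satisfies
$$\mathbb E[\psi_I\mid Z_i]=0\qquad\text{for every } i,\text{ whether or not } i\in I. \tag{2.1}$$
It is therefore orthogonal to every $g_i$, and
$$\gamma:=\mathbb E\psi_I^2=\zeta_s-s\zeta_1\ge0. \tag{2.2}$$

For an index set $A$ with $|A|\ge s$, let $U_A$ and $R_A$ be the averages of $h_I$ and $\psi_I$ over $I\in\binom As$. Then
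$$U_A=\theta+L_A+R_A,\qquad L_A=\frac{s}{|A|}\sum_{i\in A}g_i . \tag{2.3}$$
We omit the subscript when $A=[n]$. The Hájek term $L$ is uncorrelated with $R$, and its variance is
$$\tau_n^2=\frac{s^2\zeta_1}{n}.$$

## 3. Consistent Variance Estimation

The first two assumptions are exactly those of [10].

**Assumption 1 (Hájek Dominance).**
$$\varepsilon_n:=\frac sn\Big(\frac{\zeta_s}{s\zeta_1}-1\Big)=\frac{\gamma}{n\zeta_1}\longrightarrow0 .$$

**Assumption 2 (Row-wise $L^r$ Condition).** Put $W_i=g_i^2/\zeta_1$. For some $r\in(1,2]$,
$$\lambda_n:=\frac{\mathbb EW_1^r}{n^{r-1}}\longrightarrow0 .$$

The third is needed only for incomplete statistics.

**Assumption 3 (Sufficient Sampling).** With $\beta=\mathbb Eh_I^2=\zeta_s+\theta^2$,
$$\alpha_n:=\frac{n\beta}{Ns\zeta_1}\longrightarrow0 .$$

The incomplete-case theorem of [10] assumes that $n/(Ns\zeta_1)\to0$ and that $\zeta_s$ and $\theta$ are bounded. Those hypotheses imply Assumption 3.

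**Definition 3.1 (Jackknife Variance Estimators).** Deleting the observations in $\ell$ discards the kernel evaluations that involve them, and nothing is redrawn. Thus $U_{-\ell}=U_{[n]\setminus\ell}$ and
$$\widetilde U_{-\ell}=\frac1{K_\ell}\sum_{I\cap\ell=\emptyset}\rho_Ih_I,\qquad K_\ell=\sum_{I\cap\ell=\emptyset}\rho_I ,$$
with $\widetilde U_{-\ell}=0$ if $K_\ell=0$. For $V=U$ or $V=\widetilde U$, the delete-$d$ jackknife variance estimator is
$$\hat\sigma_d^2(V)=\frac{n-d}{d}\operatorname{Av}_\ell\,(V-V_{-\ell})^2 .$$
The ordinary jackknife is the case $d=1$.

**Theorem 3.2 (Complete Generalized U-Statistics).** *Suppose that Assumptions 1 and 2 hold, $s=o(n)$, and $\limsup d/n<1$. Then*
$$\frac{\operatorname{Var}U}{\tau_n^2}\longrightarrow1\qquad\text{and}\qquad\frac{\hat\sigma_d^2(U)}{\operatorname{Var}U}\xrightarrow{\ \mathbb P\ }1 .$$

The proof is in Section A.3.

**Theorem 3.3 (Incomplete Generalized U-Statistics).** *Suppose that Assumptions 1–3 hold, $s=o(n)$, and $\limsup sd/n<1$. Then*
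$$\frac{\operatorname{Var}\widetilde U}{\tau_n^2}\longrightarrow1\qquad\text{and}\qquad\frac{\hat\sigma_d^2(\widetilde U)}{\operatorname{Var}\widetilde U}\xrightarrow{\ \mathbb P\ }1 .$$

The proof is in Section A.4.

**Remark 1.** The condition $sd=o(n)$ imposed in [10] implies all the growth conditions on $s$ and $d$ above. Hence Theorems 3.2 and 3.3 contain [10, Theorems 3.3 and 3.4], respectively.

## 4. Application to the Two-Scale Nearest-Neighbor Estimator

Let $Z_i=(X_i,Y_i)\in\mathbb R^k\times\mathbb R$ have a fixed distribution, and fix a point $x\in\mathbb R^k$.

**Assumption 4 (Regression Model).** The covariate $X_1$ has a Lebesgue density. There are constants $\underline\sigma>0$, $C<\infty$ and $r\in(1,2]$ such that, almost surely,
$$\operatorname{Var}(Y_1\mid X_1)\ge\underline\sigma^2,\qquad \mathbb E\big[|Y_1|^{2r}\mid X_1\big]\le C .$$

This follows from the design and response-moment conditions in [10, Section 4].

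For an index set $J$, let $\nu_J$ be the response of the observation in $J$ whose covariate is closest to $x$. Ties have probability zero. Given scales $1\le s_1<s_2=s$, put
$$w_2=\frac1{1-(s_1/s_2)^{2/k}},\qquad w_1=1-w_2<0 .$$
The two-scale distributional nearest-neighbor (TDNN) estimator $\hat\mu(x)$ of Demirkaya et al. [4] is the complete U-statistic with kernel
$$h_I=w_1\operatorname{Av}_{J\in\binom I{s_1}}\nu_J+w_2\,\nu_I . \tag{4.1}$$

**Theorem 4.1 (Variance Estimation for the TDNN Estimator).** *Suppose that Assumption 4 holds, $s_2=o(n)$, $\limsup s_1/s_2<1$, and $\limsup d/n<1$. Then the kernel (4.1) satisfies Assumptions 1 and 2, and*
$$\frac{\hat\sigma_d^2(\hat\mu(x))}{\operatorname{Var}\hat\mu(x)}\xrightarrow{\ \mathbb P\ }1 .$$

The proof is in Appendix B. The result contains [10, Theorem 4.2]. By Slutsky's lemma, the jackknife standard error can replace the true standard deviation in any central limit theorem for $\hat\mu(x)$.

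## 5. Conclusion and Outlook

Jackknife consistency for generalized U-statistics follows from two comparisons in one Euclidean norm: the complete statistic is close to its Hájek term, and the incomplete statistic is close to the complete one. Neither comparison needs higher-order projections. Both rest on finite-sample bounds, which could be used to obtain rates of convergence. We have not optimized their constants, and we do not treat sampling budgets too small for Assumption 3.

## Appendix A. Proofs of Delete-$d$ Jackknife Consistency

### A.1. Notation

For a vector $u=(u_\ell)$ indexed by the delete sets, define the Euclidean norm
$$\|u\|^2=\frac{n-d}{d}\operatorname{Av}_\ell u_\ell^2 .$$
Write $\Delta V$ for the vector with entries $\Delta_\ell V=V-V_{-\ell}$, where $L_{-\ell}=L_{[n]\setminus\ell}$ and $R_{-\ell}=R_{[n]\setminus\ell}$. Then
$$\hat\sigma_d^2(V)=\|\Delta V\|^2,\qquad \Delta U=\Delta L+\Delta R. \tag{A.1}$$

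### A.2. Preliminary Lemmas

The first lemma is the usual calculation for a sample mean.

**Lemma A.1 (The Hájek term).** *Under Assumption 2, $\|\Delta L\|/\tau_n\xrightarrow{\mathbb P}1$.*

*Proof.* Let $\bar g$ and $\overline W$ be the sample means of the $g_i$ and the $W_i$, and put $a_i=g_i-\bar g$. Then $\Delta_\ell L=\frac{s}{n-d}\sum_{i\in\ell}a_i$. Since $\sum_ia_i=0$,
$$\operatorname{Av}_\ell\Big(\sum_{i\in\ell}a_i\Big)^2=\Big(\frac dn-\frac{d(d-1)}{n(n-1)}\Big)\sum_ia_i^2=\frac{d(n-d)}{n(n-1)}\sum_ia_i^2 .$$
Consequently,
$$\frac{\|\Delta L\|^2}{\tau_n^2}=\frac n{n-1}\Big(\overline W-\frac{\bar g^2}{\zeta_1}\Big).$$
Here $\mathbb E[\bar g^2/\zeta_1]=1/n$. Splitting each $W_i$ at level $n$ and using $\mathbb EW_i=1$ gives
$$\mathbb E|\overline W-1|\le\Big(\tfrac1n\mathbb E\big[W_1^2\mathbf 1_{\{W_1\le n\}}\big]\Big)^{1/2}+2\,\mathbb E\big[W_1\mathbf 1_{\{W_1>n\}}\big]\le\lambda_n^{1/2}+2\lambda_n\longrightarrow0 .\qquad\square$$

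The second lemma takes the place of the Hoeffding decomposition.

**Lemma A.2 (The remainder).** *If $n-d\ge2s$, then*
$$\mathbb ER^2\le\frac{8s^2\gamma}{n^2}\qquad\text{and}\qquad\mathbb E\|\Delta R\|^2\le\frac{16s^2\gamma}{n(n-d)} .$$

*Proof.* Keep the kernel fixed, and extend the i.i.d. families $(Z_i)$ and $(\omega_I)$ to the index set $\{0,1,2,\dots\}$. For $m\ge s$ put $v_m=\mathbb ER_{[m]}^2$, so that $v_s=\gamma$.

Let $A\subseteq B$ be finite sets with $|A|\ge s$. By symmetry, $\mathbb E[\psi_IR_B]$ is the same for all $I\in\binom Bs$. Hence $\mathbb E[R_AR_B]=\mathbb ER_B^2$, and
$$\mathbb E(R_A-R_B)^2=v_{|A|}-v_{|B|}. \tag{A.2}$$

*Step 1: Add one observation.* Suppose $0\notin A$. A fraction $s/(|A|+1)$ of the $s$-subsets of $A\cup\{0\}$ contain $0$, so
$$Q_A:=(|A|+1)\big(R_{A\cup\{0\}}-R_A\big)=s\Big(\operatorname{Av}_{J\in\binom A{s-1}}\psi_{J\cup\{0\}}-\operatorname{Av}_{I\in\binom As}\psi_I\Big). \tag{A.3}$$
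By (A.2), $\mathbb EQ_{[m]}^2=(m+1)^2(v_m-v_{m+1})$.

*Step 2: Average over blocks.* Let $s\le b\le m$ and $t=\lfloor m/b\rfloor\ge m/(2b)$. The right side of (A.3) shows that $Q_{[m]}$ is the average of $Q_A$ over $A\in\binom{[m]}b$. It is therefore also the average of
$$\frac1t\big(Q_{A_1}+\dots+Q_{A_t}\big)$$
over all choices of disjoint $b$-sets $A_1,\dots,A_t\subseteq[m]$.

For each such choice, the $Q_{A_j}$ share no input other than $Z_0$. Given $Z_0$ they are independent, and by (2.1) they have mean zero. Jensen's inequality now gives $\mathbb EQ_{[m]}^2\le\mathbb EQ_{[b]}^2/t$, whence
$$m(m+1)^2(v_m-v_{m+1})\le2b(b+1)^2(v_b-v_{b+1}). \tag{A.4}$$

*Step 3: Telescope.* Let $m\ge2s$, and average (A.4) over $b=s,\dots,2s-1$. In this range $2b(b+1)^2\le16s^3$. The differences $v_b-v_{b+1}$ are nonnegative and sum to at most $\gamma$. Thus
$$v_m-v_{m+1}\le\frac{16s^2\gamma}{m(m+1)^2}\le8s^2\gamma\Big(\frac1{m^2}-\frac1{(m+1)^2}\Big). \tag{A.5}$$

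The block averaging of Step 2, applied to $R_{[m]}$ with blocks of size $s$, gives $v_m\le\gamma/\lfloor m/s\rfloor$. So $v_m\to0$ as $m\to\infty$, and summing (A.5) over $m\ge n$ proves the first claim. Summing over $n-d\le m<n$ and using (A.2) proves the second:
$$\mathbb E\|\Delta R\|^2=\frac{n-d}d\,(v_{n-d}-v_n)\le\frac{8s^2\gamma\,(2n-d)}{n^2(n-d)}\le\frac{16s^2\gamma}{n(n-d)} .\qquad\square$$

### A.3. Complete Generalized U-Statistics

*Proof of Theorem 3.2.* For large $n$ we have $n-d\ge2s$, and $n/(n-d)$ is bounded. Since $s^2\gamma/n^2=\varepsilon_n\tau_n^2$, Lemma A.2 shows that $\mathbb ER^2$ and $\mathbb E\|\Delta R\|^2$ are both $o(\tau_n^2)$. The first fact gives
$$\operatorname{Var}U=\tau_n^2+\mathbb ER^2=(1+o(1))\,\tau_n^2 .$$
The second, together with (A.1) and Markov's inequality, gives
$$\big|\,\|\Delta U\|-\|\Delta L\|\,\big|\le\|\Delta R\|=o_{\mathbb P}(\tau_n).$$
By Lemma A.1, $\|\Delta U\|/\tau_n\xrightarrow{\mathbb P}1$. $\square$

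### A.4. Incomplete Generalized U-Statistics

Let $q$ be the probability that a uniform $s$-subset and an independent uniform $d$-subset of $[n]$ intersect. By symmetry, fixing either set does not change this probability. We have $q<1$ because $s+d\le n$, and $q\le sd/n$ by a union bound. Each $K_\ell$ is binomial with mean $(1-q)N$. Put
$$c_\ell=\frac{K_\ell}{(1-q)N},$$
and let $c\,\Delta\widetilde U$ be the vector with entries $c_\ell\,\Delta_\ell\widetilde U$.

**Lemma A.3 (Comparison with the complete statistic).** *For every square-integrable kernel,*
$$\mathbb E(\widetilde U-U)^2\le\frac{20\beta}N\qquad\text{and}\qquad\mathbb E\big\|c\,\Delta\widetilde U-\Delta U\big\|^2\le\frac{4s\beta}{(1-q)^2N} .$$

*Proof.* Define
$$\xi_I=(\rho_I-p)(h_I-U),\qquad S=\sum_I\xi_I,\qquad S_\ell=\sum_{I\cap\ell\ne\emptyset}\xi_I .$$
Since $\sum_I(h_I-U)=0$, we have $S=K(\widetilde U-U)$, also when $K=0$. The $\xi_I$ are orthogonal, because the $\rho_I$ are independent of each other and of the kernel values. By symmetry $\mathbb E[h_IU]=\mathbb EU^2$, so $\mathbb E(h_I-U)^2\le\beta$ and $\mathbb E\xi_I^2\le p\beta$. Therefore
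$$\mathbb ES^2\le N\beta,\qquad\mathbb ES_\ell^2\le qN\beta. \tag{A.6}$$

Given $(\rho_I)$, each of $U$ and $\widetilde U$ is either zero or a fixed average of kernel values. So the conditional second moment of $\widetilde U-U$ is at most $4\beta$. Splitting according to whether $K\ge N/2$, and using (A.6) and Chebyshev's inequality, we obtain the first claim:
$$\mathbb E(\widetilde U-U)^2\le\frac{4\,\mathbb ES^2}{N^2}+4\beta\,\mathbb P(K<N/2)\le\frac{4\beta}N+\frac{16\beta}N .$$

For the second claim, note that $\sum_I\rho_I(h_I-\widetilde U)=0$. The terms with $I\cap\ell=\emptyset$ sum to $-K_\ell\,\Delta_\ell\widetilde U$, also when $K_\ell=0$. The same reasoning applies to $U$, with every $\rho_I$ replaced by $p$. Hence
$$K_\ell\,\Delta_\ell\widetilde U=\sum_{I\cap\ell\ne\emptyset}\rho_I(h_I-\widetilde U),\qquad(1-q)N\,\Delta_\ell U=\sum_{I\cap\ell\ne\emptyset}p\,(h_I-U).$$
Subtracting gives the exact identity
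$$K_\ell\,\Delta_\ell\widetilde U-(1-q)N\,\Delta_\ell U=S_\ell-(K-K_\ell)(\widetilde U-U)=S_\ell-f_\ell S. \tag{A.7}$$
Here $f_\ell=(K-K_\ell)/K\in[0,1]$ is the fraction of selected sets that meet $\ell$, with $f_\ell=0$ if $K=0$.

Each selected set meets a fraction $q$ of the delete sets. Thus $\operatorname{Av}_\ell f_\ell^2\le\operatorname{Av}_\ell f_\ell\le q$ for every realization. By (A.6),
$$\frac{n-d}d\,\mathbb E\operatorname{Av}_\ell(S_\ell-f_\ell S)^2\le\frac nd\,(2qN\beta+2qN\beta)\le4sN\beta .$$
Dividing (A.7) by $(1-q)N$ completes the proof. $\square$

*Proof of Theorem 3.3.* The hypotheses imply those of Theorem 3.2, and $1-q$ is bounded away from zero. Since $s\beta/N=\alpha_n\tau_n^2$, both bounds in Lemma A.3 are $o(\tau_n^2)$. Theorem 3.2 and the triangle inequality, for standard deviations and for $\|\cdot\|$, now give
$$\frac{\operatorname{Var}\widetilde U}{\tau_n^2}\longrightarrow1\qquad\text{and}\qquad\frac{\|c\,\Delta\widetilde U\|}{\tau_n}\xrightarrow{\ \mathbb P\ }1. \tag{A.8}$$

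It remains to remove the factors $c_\ell$. By (2.2), $s\zeta_1\le\zeta_s\le\beta$, so $n/N\le\alpha_n\to0$. Chernoff's bound [9, Corollary 2.3] states that a binomial variable $B$ with mean $\mu$ satisfies $\mathbb P(|B-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta<1$. There are at most $2^n$ delete sets, so for each such $\delta$,
$$\mathbb P\Big(\max_\ell|c_\ell-1|\ge\delta\Big)\le2^{n+1}e^{-\delta^2(1-q)N/3}\longrightarrow0 .$$
Outside this event,
$$(1-\delta)\|\Delta\widetilde U\|\le\|c\,\Delta\widetilde U\|\le(1+\delta)\|\Delta\widetilde U\| .$$
As $\delta$ is arbitrary, (A.8) yields $\|\Delta\widetilde U\|^2/\operatorname{Var}\widetilde U\xrightarrow{\mathbb P}1$. $\square$

## Appendix B. Proof for the TDNN Estimator

We describe the first projection as in [10], and then bound it by a coupling and the triangle inequality.

*Proof of Theorem 4.1.* The weights $w_1,w_2$ are bounded. Given all the covariates, $\nu_J$ is the response of one fixed observation, so its conditional absolute moment of order $2r$ is at most $C$. By (4.1) and Minkowski's inequality, $\zeta_s=O(1)$.

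Put $G_t=\mathbb E[\nu_{[t]}\mid Z_1]-\mathbb E\nu_{[t]}$. A fraction $s_1/s$ of the $s_1$-subsets of $[s]$ contain the index $1$, so
$$s\,g_1=w_1s_1G_{s_1}+w_2s_2G_{s_2}. \tag{B.1}$$

*Step 1: Upper bound.* Let $\nu'$ be obtained from $\nu_{[t]}$ by replacing $Z_1$ with an independent copy. Then $G_t=\mathbb E[\nu_{[t]}-\nu'\mid Z_1]$. The two responses agree unless $Z_1$ or its copy is the nearest neighbor in its own sample. That event is determined by the covariates and has probability at most $2/t$. By Jensen's inequality,
$$\mathbb E|G_t|^{2r}\le\mathbb E|\nu_{[t]}-\nu'|^{2r}\le 2^{2r+1}C/t .$$
Since $s_1\le s_2=s$, (B.1) gives $\mathbb E|g_1|^{2r}=O(1/s)$.

*Step 2: Lower bound.* The variable $T=\mathbb P(|X_2-x|>|X_1-x|\mid X_1)$ is uniform on $(0,1)$. Given $Z_1$, observation $1$ is the nearest in $[t]$ with probability $T^{t-1}$. Hence $G_t$ equals $T^{t-1}Y_1$ plus a function of $X_1$. By (B.1),
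$$s^2\zeta_1\ge\mathbb E\operatorname{Var}(s\,g_1\mid X_1)\ge\underline\sigma^2\,\mathbb E\big(w_1s_1T^{s_1-1}+w_2s_2T^{s_2-1}\big)^2 .$$
The $L^2$ norm of $tT^{t-1}$ is $t/\sqrt{2t-1}$, which increases for $t\ge1$. Moreover $w_2-|w_1|=1$. By the reverse triangle inequality, the last expectation is at least $s^2/(2s-1)$. Thus $\zeta_1\ge\underline\sigma^2/(2s)$.

These estimates give $\varepsilon_n=O(s/n)$ and $\lambda_n=O\big((s/n)^{r-1}\big)$. So Assumptions 1 and 2 hold, and Theorem 3.2 applies. $\square$
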